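# A Direct Proof of the Competitive Ratio of Greedy Online Scheduling of Batched Tasks in Cloud HPC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang and Shen schedule batches of tasks on heterogeneous servers by placing each task where its marginal gain is largest. Their main theorem gives this rule a competitive ratio of $\frac{1}{1+\kappa}$ for every task order, where $\kappa$ is the largest ratio of launch cost to gain and gains are assumed positive. Their proof uses a lemma on residual optima and a backward induction. We replace both by one chain of two inequalities. The proof covers the algorithm as published, which scans all servers. It also covers the version that checks capacities, provided that no server type runs out. We show that the ratio is tight for the greedy rule, and that the theorem is false for the capacity-checking version if the supply proviso is dropped.

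**Index Terms**—task scheduling, greedy optimization, online algorithm, competitive ratio

## 1 Introduction

A cloud data center earns value by completing tasks, and pays for launching servers and running tasks on them. The difference is its gain. When tasks arrive online in batches, the scheduler must commit to servers without knowing whether later tasks will justify their launch costs.

Yang and Shen [1] address this problem in two stages. A deep reinforcement learning (DRL) module orders each batch, and a greedy rule then allocates the tasks in that order. The worst-case guarantee of the scheme is their Theorem 3: whatever the order, the greedy rule earns at least a $\frac{1}{1+\kappa}$ fraction of the optimal offline gain. They prove it by removing one task at a time and tracking the optimum of the remaining problem.

We show that the optimum need not be tracked. Once launch costs are waived, each task has a best possible contribution that does not depend on the other tasks, and the greedy rule collects a $\frac{1}{1+\kappa}$ fraction of it.

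Our contributions are the following.

- We prove the theorem of [1] directly, with the same constant and for every allocation order (Theorem 1). Like [1], we assume positive gains and enough servers. For the published algorithm our proof needs no supply assumption. When capacities are checked, "enough" means that no server type runs out.
- We show that the constant cannot be improved for the greedy rule (Theorem 2).
- We show that merely having some server free for each task is not enough when capacities are enforced. In that setting no deterministic online algorithm has a positive ratio depending only on $\kappa$ (Theorem 3).

Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm. Section 5 contains the proofs, and Section 6 concludes.

## 2 Related Work

The relevant work falls into two categories: inductive analyses of greedy allocation, and bounds based on curvature.

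In the first category, Lehmann et al. [2] prove that greedy allocation is a 2-approximation for submodular bidders by allocating one item and recursing on the residual instance. The proof in [1] has the same form, and is the only earlier proof of the scheduling theorem that we know of. It is also the source of the model, the algorithm and the parameter $\kappa$ used here.

In the second category, Conforti and Cornuéjols [3] measure the distance of a submodular function from an additive one by its curvature. Sviridenko et al. [4] extend this notion to all monotone set functions and obtain a $(1-c)$-approximation under a matroid constraint for curvature $c$. Bai and Bilmes [5] prove the corresponding bound for offline greedy maximization of monotone supermodular functions, and also give an argument through an additive surrogate objective. These results are close to ours. Without capacities, the gain is a supermodular function of the chosen task–server pairs, and its curvature is at most $\frac{\kappa}{1+\kappa}$ when $\kappa$ is taken over all pairs with launch costs charged.

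Comparing an objective with an additive one is therefore a known idea, and we do not claim it. We apply it one task at a time, which handles an arbitrary online order. No result from the cited papers is used in our proofs.

## 3 System Model and Problem Formulation

### 3.1 System Model

Tasks $\mathcal N=\{1,\dots,N\}$ arrive in batches at a set $\mathcal M$ of servers. Server $j$ has a capacity vector and a launch cost $c_j^s\ge 0$, paid once if the server is used.

Task $i$ starts at its arrival time $t_i$ and is not preempted. On server $j$ it holds its required resources for time $l_i^j$, incurs execution cost $c_{i,j}^e$, and earns value $v_i(t_i+l_i^j)$. The function $v_i$ incorporates the deadline. We write

$$w_{i,j}=v_i(t_i+l_i^j)-c_{i,j}^e$$

for the *net value* of task $i$ on server $j$. It does not depend on the placement of other tasks.

Two servers have the same *type* if they have the same capacity and launch cost, and give every task the same execution length and cost. In particular, they give every task the same net value.

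### 3.2 Problem Formulation

An allocation $\pi:\mathcal N\to\mathcal M$ is feasible if no server's capacity is ever exceeded. Its gain is

$$G(\pi)=\sum_{i\in\mathcal N}w_{i,\pi(i)}-\sum_{j\in\pi(\mathcal N)}c_j^s. \tag{1}$$

We assume that a feasible allocation exists, and let $OPT$ be the largest gain of one. Everything below also holds if resources are never released, as in constraint (6) of [1].

## 4 Algorithm Description

Each batch is processed in an arbitrary order, for example the one chosen by the DRL module. When task $i$ is processed, it has a set $A_i$ of candidate servers.

**Algorithm 1** Greedy Task Allocation [1, Alg. 3]

For each task $i$ in turn:

1. For each $j\in A_i$, set $c_{i,j}^s=c_j^s$ if $j$ has not been launched, and $c_{i,j}^s=0$ otherwise.
2. For each $j\in A_i$, compute the marginal gain $g_{i,j}=w_{i,j}-c_{i,j}^s$.
3. Allocate $i$ to a server in $A_i$ with the largest $g_{i,j}$, breaking ties arbitrarily.

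Each launch cost is charged exactly once, so the total gain is

$$ALG=\sum_{i\in\mathcal N}\max_{j\in A_i}g_{i,j}. \tag{2}$$

As in [1], we assume that the gains $g_{i,j}$ are positive, and we set

$$\kappa=\max_{i\in\mathcal N,\ j\in A_i}\frac{c_{i,j}^s}{g_{i,j}}. \tag{3}$$

One may instead read the maximum in [1] as ranging over all task–server pairs with the launch cost always charged. That can only increase $\kappa$, so a bound proved with (3) covers that reading too.

The algorithm has two versions. The *published version* takes $A_i=\mathcal M$ and contains no capacity test. The *capacity-checking version* takes $A_i$ to be the servers that currently have room for $i$. We treat them together through one condition.

> **(S)** If server $j$ can hold task $i$ when empty, then $A_i$ contains a server of the same type as $j$.

The published version always satisfies (S), since $j\in A_i$. The capacity-checking version satisfies it whenever no type runs out, for instance when there are $N$ servers of each type. This is the precise form we give to the assumption of enough servers in [1, Section 3.2].

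## 5 Algorithm Analysis

### 5.1 Competitive Ratio Analysis

#### 5.1.1 Basic idea

We waive the launch costs of the optimal allocation and give each task its best net value. By the definition of $\kappa$, a net value is at most $1+\kappa$ times the corresponding marginal gain, and the algorithm takes the largest marginal gain.

#### 5.1.2 Proof

**Theorem 1.** *Suppose that the gains are positive and (S) holds, as it always does for the published version. Then, for every allocation order, Algorithm 1 satisfies $ALG\ge\frac{1}{1+\kappa}\,OPT$.*

*Proof:* We have

$$OPT\ \le\ \sum_{i\in\mathcal N}\max_{j\in A_i}w_{i,j}\ \le\ (1+\kappa)\sum_{i\in\mathcal N}\max_{j\in A_i}g_{i,j}\ =\ (1+\kappa)\,ALG. \tag{4}$$

The first inequality follows from (1): launch costs are nonnegative, and by (S) the net value of task $i$ in an optimal allocation is also attained by a server in $A_i$. The second holds because $w_{i,j}=g_{i,j}+c_{i,j}^s\le(1+\kappa)g_{i,j}$ by (3). The equality is (2). □

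#### 5.1.3 Comparison with the earlier proof

The proof in [1] defines a residual problem for each suffix of the task sequence. It bounds the difference between consecutive residual optima (Lemma 2 there) and combines these bounds by backward induction. Chain (4) needs no residual problems, no lemma and no induction.

Condition (S) is not an extra price for this simplification. Inequalities (21) and (22) of [1] compare the greedy choice with the server chosen by the optimum, which presupposes that this server is a candidate. Condition (S) asks only for a candidate of the same type.

### 5.2 Tightness and the Need for Server Supply

The next two results are not needed for Theorem 1. They show that its constant cannot be improved and that its supply condition cannot be omitted.

**Theorem 2.** *For every $\kappa>0$, there are instances with parameter $\kappa$, positive gains and property (S) on which $ALG/OPT$ is arbitrarily close to $\frac1{1+\kappa}$.*

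*Proof:* Let $0<\delta\le\kappa$. Take $N$ identical tasks and two servers, each large enough to hold all the tasks. Server 1 has launch cost $\delta$ and net value $1+2\delta$ per task. Server 2 has launch cost $\kappa$ and net value $1+\kappa$ per task.

The marginal gain on server 1 is always at least $1+\delta$. On server 2 it is $1$ until that server is launched. The algorithm therefore uses only server 1, and (3) equals $\max\{\frac{\delta}{1+\delta},\kappa\}=\kappa$. Comparing with the allocation that uses only server 2 gives

$$\frac{ALG}{OPT}\le\frac{N(1+2\delta)-\delta}{N(1+\kappa)-\kappa}.$$

The right side tends to $\frac1{1+\kappa}$ as $N\to\infty$ and $\delta\to0$, and Theorem 1 gives the matching lower bound. □

**Theorem 3.** *Fix $\kappa\ge0$ and $\eta>0$. Every deterministic online algorithm that places each task feasibly on arrival earns less than $\eta\cdot OPT$ on some instance with two servers, at most two tasks, positive gains, and largest launch-cost-to-gain ratio $\kappa$. In this instance a server is free whenever a task arrives.*

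*Proof:* Let $\varepsilon=\frac{\kappa}{1+\kappa}$ and $L\ge2$. Take a fast server and a slow server, each with unit capacity and launch cost $\varepsilon$. Each task needs unit capacity and runs for time $1/L$ on the fast server or time $1$ on the slow one. Its execution cost is $1$ on either.

If completed $\tau$ time units after its arrival, task 1 has value $2/\tau$ and task 2 has value $L/\tau$. The net values are as follows.

| | Fast server | Slow server |
|---|---|---|
| Task 1 | $2L-1$ | $1$ |
| Task 2 | $L^2-1$ | $L-1$ |

All gains are positive. The largest launch-cost-to-gain ratio is $\frac{\varepsilon}{1-\varepsilon}=\kappa$, attained by task 1 on the slow server.

Release task 1 at time $0$. If the algorithm puts it on the slow server, release nothing more. The algorithm then earns at most $1$, while $OPT\ge2L-2$.

Otherwise, release task 2 at time $\frac1{2L}$. The fast server is still busy, so task 2 goes to the slow server and the algorithm earns $3L-2-2\varepsilon$. The opposite allocation is feasible and earns $L^2-2\varepsilon$.

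In both cases the ratio to $OPT$ tends to $0$ as $L\to\infty$. □

The capacity-checking greedy rule falls into the second case. For $\kappa=1$ and $L=6$ it earns $15$ against an optimum of $35$, which is below the ratio $\frac12$. Every batch here is a single task, so reordering cannot help. Thus, if capacities are enforced and "enough servers" means only that some server is free, the statement of [1, Theorem 3] is false.

## 6 Conclusion

The $\frac1{1+\kappa}$ guarantee of Yang and Shen follows from bounding each task's best net value by $1+\kappa$ times its greedy gain and summing over tasks. With positive gains, this proves the guarantee for every allocation order, both for the published algorithm and for its capacity-checking version when no server type runs out. The constant is tight for the greedy rule. When a server type can run out, any positive guarantee for a deterministic algorithm that respects capacities must depend on more than $\kappa$.
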